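\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,dsfont}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\renewcommand{\baselinestretch}{1.1}
\def\R{{\mathbb R}}
\def\p{{\mathbb P}}
\def\E{{\mathbb E}}
\def\bX{\boldsymbol{X}}
\def\cC{{\cal C}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{example}[theo]{Example}
\newtheorem{rems}[theo]{Remarks}
\def\Proof{\noindent{\bf Proof.} }
\def\EndProof{\hfill {\scriptsize $\Box$}\medskip}
\def\EndExample{\hfill {\scriptsize $\blacksquare$}}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp Error Bounds for Gini Model Selection\\ under Auto-Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Among auto-calibrated regression functions, the true one is the only maximizer of the Gini index. We determine how wrong an auto-calibrated regression function can be if it misses this maximum by a given amount. For Bregman losses we obtain the exact worst case in every data model with atomless covariates. For the absolute error we obtain the worst case up to a universal factor, and a square root bound with the optimal constant if the regression function is bounded.
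\end{abstract}

\section{Introduction}
The Gini index only sees the ranks of a predictor. Nevertheless, W\"uthrich \cite[Theorem 4.5]{W} proved that it is strictly consistent on the class of auto-calibrated regression functions: within this class, the maximal Gini index identifies the true regression function. A fitted model hardly ever attains this maximum, and the theorem makes no statement about a model that only comes close to it.

Brauer--W\"uthrich \cite{BW} extend the Gini index to ties and case weights. Delong--W\"uthrich \cite{DW}, building on Hand \cite{Hand}, show that the Gini index involves predictor-dependent weights, so that it may order two auto-calibrated models differently from a Bregman loss. They also give dominance criteria for Lorenz curves that cross once; for curves that do not cross see Kr\"uger--Ziegel \cite{KZ} and Denuit--Trufin \cite{DT}. The quantitative results known to us concern binary responses, where the Gini index is equivalent to the area under the ROC curve (AUC). The closest one is due to Narasimhan--Agarwal \cite{NA}. Under regularity conditions, they bound the mean squared error of an isotonically recalibrated classifier by $\sqrt{8p(1-p)\rho}$, where $p$ is the success probability and $\rho$ the shortfall in AUC; see also Menon et al.~\cite{Menon}. Bounds in the opposite direction, from a loss to the AUC, are given in Cl\'emen\c{c}on et al.~\cite{CLV}, Agarwal \cite{Agarwal} and, for binned data, Xu--Tan \cite{XT}.

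Our main result, Theorem \ref{main}, is an exact formula for the largest Bregman regret of an auto-calibrated regression function with a given Gini index. It holds for each data model separately, it allows for ties and unbounded responses, and its value at the maximal Gini index is the theorem of \cite{W}. Theorem \ref{main L1} is a counterpart for the absolute error. Specialized to binary responses, our results replace the constant $8$ of \cite{NA} by the optimal constant $2/3$, and they improve the rate $\rho^{1/4}$ that \cite{NA} implies for the absolute error to the optimal rate $\rho^{1/2}$, again with the optimal constant.

\medskip

{\bf Organization.} Section \ref{sec regret} defines the errors that we want to control. Section \ref{sec Gini} collects the facts on the Gini index that we need. Section \ref{sec Bregman} treats Bregman losses and draws the consequences for model selection, and Section \ref{sec L1} treats the absolute error. Section \ref{sec conclusions} summarizes.

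\section{Consistent scoring and regret}\label{sec regret}
Consider covariates $\bX$ and an integrable response $Y\ge 0$. The true regression function is $\mu^\dagger(\bX)=\E[Y|\bX]$. We abbreviate
\[
M=\mu^\dagger(\bX) \qquad\text{and}\qquad m=\widehat\mu(\bX),
\]
where $\widehat\mu$ is any measurable regression function, and we call $m$ a predictor. It is {\it auto-calibrated} if $m=\E[Y|m]$, a.s., or, equivalently, $m=\E[M|m]$, a.s. We exclude the trivial case of a deterministic $M$. The distribution function of $M$ is denoted by $F$, and its left-continuous quantile function by $Q$. Our upper bounds need no assumption on the covariates. To construct predictors that attain them we use the condition
\begin{equation}\label{rich}
\text{the probability space $(\Omega,\sigma(\bX),\p)$ is atomless.}
\end{equation}
It holds as soon as one covariate has a continuous distribution. It also holds if $F$ is continuous, as assumed in \cite{W}.

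Let $I$ be an open interval with $M\in I$, a.s., and let $\psi:I\to\R$ be strictly convex and differentiable with $\E|\psi(M)|<\infty$. The Bregman divergence and the {\it Bregman regret} of an $I$-valued predictor are
\[
D_\psi(y,x)=\psi(y)-\psi(x)-\psi'(x)(y-x)
\qquad\text{and}\qquad
R_\psi(m)=\E\left[D_\psi(M,m)\right].
\]
Subtracting a tangent from $\psi$ does not change $D_\psi$, so we may assume $\psi\ge0$.

\begin{rems}\normalfont
\begin{itemize}
\item The regret equals the excess loss $\E[D_\psi(Y,m)]-\E[D_\psi(Y,M)]$ whenever these terms are defined and finite. It vanishes only for $m=M$, a.s., which is the strict consistency of Bregman losses; see Gneiting \cite{Gneiting}. The square loss, the log-loss and the Poisson and gamma deviance losses are all of this type.
\item An auto-calibrated predictor is $I$-valued, a.s., and conditioning on $m$ gives
\begin{equation}\label{regret Jensen}
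R_\psi(m)=\E[\psi(M)]-\E[\psi(m)].
\end{equation}
This only involves the two marginal distributions. The absolute error $\E|M-m|$ depends on the joint distribution, and it will need a different argument.
\end{itemize}
\end{rems}

\section{The Gini index and the Gini regret}\label{sec Gini}
A tilde indicates that a quantity is computed from an independent copy of $(Y,\bX)$. We define the Gini index by
\[
G(m)=\frac{\E[(Y-\widetilde Y)\sgn(m-\widetilde m)]}{\E|Y-\widetilde Y|},\qquad \text{with }\sgn(0)=0.
\]
If $m$ has a continuous distribution function $F_m$, the numerator is $4\E[YF_m(m)]-2\E[Y]$, and $G(m)$ is the machine learning version of the Gini index studied in \cite{W}. For a binary response we have $G=2\,{\rm AUC}-1$, with ties counted one half. The {\it Gini regret} is
\[
\Delta(m)=\E|Y-\widetilde Y|\,\big(G(M)-G(m)\big)
=\E|M-\widetilde M|-\E[(M-\widetilde M)\sgn(m-\widetilde m)].
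\]
A constant predictor has Gini regret $\delta_0=\E|M-\widetilde M|$.

Any predictor can be recalibrated by $m^{\rm auto}=\E[M|m]$. If $\E[M^2]<\infty$, one can also use the isotonic recalibration $m^{\rm iso}$, which is the $L^2$-projection of $M$ onto the closed convex cone of non-decreasing functions of $m$. The next lemma is essentially known, see \cite{DT,W} and, for the isotonic case, \cite{Fawcett,WZ}.

\begin{lemma}\label{recalibration}
If $m$ is auto-calibrated, then
\begin{equation}\label{Delta}
\Delta(m)=\E|M-\widetilde M|-\E|m-\widetilde m|.
\end{equation}
For any predictor $m$, the recalibrations $m^{\rm auto}$ and $m^{\rm iso}$ are auto-calibrated and have Gini regret at most $\Delta(m)$.
\end{lemma}

\Proof
Conditioning on $(m,\widetilde m)$ gives \eqref{Delta}. The tower property shows that $m^{\rm auto}$ is auto-calibrated. For bounded Lipschitz $\phi$ and small $\varepsilon$, both $m^{\rm iso}\pm\varepsilon\phi(m^{\rm iso})$ lie in the cone. Hence $\E[(M-m^{\rm iso})\phi(m^{\rm iso})]=0$, and $m^{\rm iso}$ is auto-calibrated.

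The function $g(x)=\E[\sgn(x-m)]$ is bounded and non-decreasing. Therefore, either recalibration $r$ satisfies $\E[(M-r)g(m)]\le0$, and
\[
\E[(M-\widetilde M)\sgn(m-\widetilde m)]=2\E[Mg(m)]\le2\E[rg(m)]
=\E[(r-\widetilde r)\sgn(m-\widetilde m)]\le\E|r-\widetilde r|.
\]
By \eqref{Delta}, applied to $r$, this says $\Delta(r)\le\Delta(m)$.
\EndProof

We pass to quantile functions. Let $\cC$ be the set of integrable, non-decreasing and left-continuous functions $q$ on $(0,1)$ such that
\[
\Gamma_q(u)=\int_u^1\big(Q(v)-q(v)\big)\,dv\ \ge\ 0\quad\text{for all }u\in[0,1],\qquad\text{and}\qquad\Gamma_q(0)=0.
\]
These are the quantile functions of the random variables that are dominated by $M$ in convex order $\le_{\rm cx}$; see Shaked--Shanthikumar \cite[Theorem 3.A.5]{SS}. The function $\Gamma_q/\E[Y]$ is the gap between the two Lorenz curves. Every $q\in\cC$ satisfies
\begin{equation}\label{envelope}
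\frac1u\int_0^uQ(v)\,dv\ \le\ q(u)\ \le\ \frac1{1-u}\int_u^1Q(v)\,dv,
\end{equation}
so it is non-negative and $I$-valued. For $q\in\cC$ we set
\[
\Psi(q)=\int_0^1\psi(q)\,du\ \in\ [0,\Psi(Q)]
\qquad\text{and}\qquad
\Delta(q)=4\int_0^1u\,(Q-q)\,du=4\int_0^1\Gamma_q\,du.
\]

\begin{lemma}\label{quantile}
An auto-calibrated predictor $m$ has a quantile function $q\in\cC$, and we have $\Delta(m)=\Delta(q)\in[0,\delta_0]$ and $R_\psi(m)=\Psi(Q)-\Psi(q)$. Under \eqref{rich}, every $q\in\cC$ is the quantile function of an auto-calibrated predictor.
\end{lemma}

\Proof
Jensen's inequality gives $m\le_{\rm cx}M$. The formulas follow from \eqref{regret Jensen}, \eqref{Delta} and $\E|m-\widetilde m|=\int_0^1(4u-2)q(u)\,du$. For the converse we use the refinement of Strassen's theorem by Nutz et al.~\cite[Theorem 3.1]{NWZ}: if $Z\le_{\rm cx}M$ are integrable random variables on an atomless probability space, then the same space carries a random variable $m$ with the law of $Z$ and with $m=\E[M|m]$. We apply this on $(\Omega,\sigma(\bX),\p)$ to $Z=q(U)$, with $U$ uniform on $(0,1)$.
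\EndProof

\section{Auto-calibration and the exact Bregman regret}\label{sec Bregman}
Write $\Lip(\theta)\in[0,\infty]$ for the smallest Lipschitz constant of a function $\theta$ on $(0,1)$. For $\delta\ge0$ we define
\begin{equation}\label{W}
W_\psi(\delta)=\inf_h\left\{\int_0^1D_\psi\big(Q(u),h(u)\big)\,du+\frac\delta4\,\Lip(\psi'\circ h)\right\},
\end{equation}
where $h$ runs over all functions $(0,1)\to I$ with $\Lip(\psi'\circ h)<\infty$. Thus, $W_\psi$ measures how well the quantiles of the true regression function can be approximated by a function that is Lipschitz on the scale of the canonical link $\psi'$. It has the form of a $K$-functional from interpolation theory. We show that it is the worst Bregman regret at Gini regret $\delta$.

\begin{prop}\label{weak duality}
Every $q\in\cC$ satisfies $\Psi(Q)-\Psi(q)\le W_\psi(\Delta(q))$.
\end{prop}

\Proof
Take $h$ as in \eqref{W} and put $\theta=\psi'\circ h$, which is bounded. The tangent inequality $\psi(q)\ge\psi(h)+\theta\,(q-h)$ gives
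\[
\psi(Q)-\psi(q)\le D_\psi(Q,h)+\theta\,(Q-q).
\]
The function $\Gamma_q$ is non-negative and vanishes at $0$ and $1$. Integration by parts yields
\begin{equation}\label{parts}
\int_0^1\theta\,(Q-q)\,du=\int_0^1\theta'\,\Gamma_q\,du\le\Lip(\theta)\,\frac{\Delta(q)}4.
\end{equation}
It remains to take the infimum over $h$.
\EndProof

\begin{lemma}\label{compact}
The set $\cC$ is convex and compact in $L^1(0,1)$. On $\cC$, the map $\Delta$ is affine and continuous and vanishes only at $Q$, and $\Psi$ is strictly convex and lower semi-continuous.
\end{lemma}

\Proof
By \eqref{envelope} and Helly's selection theorem, every sequence in $\cC$ has an a.e.~convergent subsequence. For a set $A$ of Lebesgue measure $\eta$ we have $0\le\int_Aq\le\int_{1-\eta}^1q\le\int_{1-\eta}^1Q$. So $\cC$ is uniformly integrable, the subsequence converges in $L^1$, and the left-continuous version of its limit lies in $\cC$. If $\Delta(q)=0$, the continuous function $\Gamma_q\ge0$ vanishes, and $q=Q$. Lower semi-continuity of $\Psi$ is Fatou's lemma. The other statements are immediate from the definitions.
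\EndProof

\begin{prop}\label{strong duality}
For every $\delta\in(0,\delta_0]$ there is a $q\in\cC$ with $\Delta(q)=\delta$ and
\[
\Psi(Q)-\Psi(q)=\int_0^1D_\psi(Q,q)\,du+\frac\delta4\,\Lip(\psi'\circ q)=W_\psi(\delta).
\]
\end{prop}

\Proof
{\it Step 1: a penalized problem.} For $\lambda\ge0$ and integrable $f:(0,1)\to I$ put
\[
J_\lambda(f)=\int_0^1\big[\psi(f)+\lambda u\,(Q-f)\big]\,du.
\]
On $\cC$ we have $J_\lambda=\Psi+\lambda\Delta/4$. By Lemma \ref{compact}, it has a unique minimizer $q_\lambda$ in $\cC$. If $\lambda_n\to\lambda$ and $q_{\lambda_n}\to q$ in $L^1$, then
\[
J_\lambda(q)\le\liminf_nJ_{\lambda_n}(q_{\lambda_n})\le\lim_nJ_{\lambda_n}(q_\lambda)=J_\lambda(q_\lambda),
\]
so that $q=q_\lambda$. By compactness, $\lambda\mapsto q_\lambda$ is continuous. Jensen's inequality gives $q_0\equiv\E[Y]$, hence $\Delta(q_0)=\delta_0$. Comparing $q_\lambda$ with $Q$ gives $\lambda\Delta(q_\lambda)/4\le\Psi(Q)$, hence $\Delta(q_\lambda)\to0$ as $\lambda\to\infty$. We can therefore fix $\lambda$ with $\Delta(q_\lambda)=\delta$. Write $q=q_\lambda$ and $\theta=\psi'\circ q$.

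\smallskip

{\it Step 2: $\Lip(\theta)\le\lambda$.} Fix $0<u_1<u_2<1$ and $0<\eta<\min\{u_1,u_2-u_1\}$. Let $\sigma$ exchange the intervals $(u_1-\eta,u_1]$ and $(u_2-\eta,u_2]$ by translation and fix all other points. For $\varepsilon\in[0,1]$ put $f_\varepsilon=(1-\varepsilon)q+\varepsilon\,q\circ\sigma$. Since $\sigma$ preserves the Lebesgue measure, $\int\phi(f_\varepsilon)\le\int\phi(q)$ for every convex $\phi$. The non-decreasing rearrangement $f_\varepsilon^*$ thus belongs to $\cC$. Rearranging leaves $\int\psi(f_\varepsilon)$ unchanged and, by the Hardy--Littlewood inequality, does not decrease $\int uf_\varepsilon$. Hence
\[
J_\lambda(f_\varepsilon)\ge J_\lambda(f^*_\varepsilon)\ge J_\lambda(q).
\]
On the two intervals, $q$ stays in a compact subset of $I$, so we may differentiate at $\varepsilon=0$. This gives
\[
\int_0^\eta\big[\lambda(u_2-u_1)-\theta(u_2-s)+\theta(u_1-s)\big]\big[q(u_2-s)-q(u_1-s)\big]\,ds\ \ge\ 0.
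\]
We divide by $\eta$ and let $\eta\downarrow0$. As $q$ is left-continuous and $\psi'$ is continuous,
\[
\big[\lambda(u_2-u_1)-\theta(u_2)+\theta(u_1)\big]\big[q(u_2)-q(u_1)\big]\ \ge\ 0.
\]
If $q(u_2)>q(u_1)$, it follows that $0\le\theta(u_2)-\theta(u_1)\le\lambda(u_2-u_1)$. Otherwise $\theta(u_2)=\theta(u_1)$. So $\Lip(\theta)\le\lambda$, and in particular $\theta$ is bounded.

\smallskip

{\it Step 3: moving towards $Q$.} For $\varepsilon\in(0,1]$ we have $q+\varepsilon(Q-q)\in\cC$. By convexity, the quotient $[\psi(q+\varepsilon(Q-q))-\psi(q)]/\varepsilon$ lies between the integrable functions $\theta\,(Q-q)$ and $\psi(Q)-\psi(q)$. Minimality of $q$ and dominated convergence give
\[
\int_0^1\theta\,(Q-q)\,du\ \ge\ \lambda\int_0^1u\,(Q-q)\,du=\frac{\lambda\delta}4.
\]
Using Step 2, and $h=q$ in \eqref{W}, we conclude
\begin{align*}
\Psi(Q)-\Psi(q)&=\int_0^1D_\psi(Q,q)\,du+\int_0^1\theta\,(Q-q)\,du\\
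&\ge\int_0^1D_\psi(Q,q)\,du+\frac\delta4\,\Lip(\theta)\ \ge\ W_\psi(\delta).
\end{align*}
By Proposition \ref{weak duality}, both inequalities are equalities.
\EndProof

\begin{theo}\label{main}
Let $W_\psi$ be given by \eqref{W}.
\begin{itemize}
\item[(a)] Every auto-calibrated predictor $m$ satisfies $R_\psi(m)\le W_\psi(\Delta(m))$.
\item[(b)] Under \eqref{rich}, we have for every $\delta\in[0,\delta_0]$
\[
\max\big\{R_\psi(m):\ m\text{ auto-calibrated},\ \Delta(m)=\delta\big\}=W_\psi(\delta).
\]
\item[(c)] The function $W_\psi$ is non-decreasing and concave, and
\[
W_\psi(0)=\lim_{\delta\downarrow0}W_\psi(\delta)=0,
\qquad
\lim_{\delta\downarrow0}\frac{W_\psi(\delta)}\delta=\frac14\,\Lip(\psi'\circ Q)\ \in\ (0,\infty].
\]
\end{itemize}
\end{theo}

\Proof
Part (a) follows from Lemma \ref{quantile} and Proposition \ref{weak duality}. For $\delta>0$, part (b) then follows from Lemma \ref{quantile} and Proposition \ref{strong duality}. For $\delta=0$ we take $m=M$ and use (c).

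We prove (c). As an infimum of non-negative, non-decreasing affine functions, $W_\psi$ is non-negative, non-decreasing and concave. In particular, $\ell=\lim_{\delta\downarrow0}W_\psi(\delta)/\delta$ exists in $[0,\infty]$. Let $\delta_n\downarrow0$, and let $q_n$ be the corresponding functions from Proposition \ref{strong duality}. By Lemma \ref{compact} we may assume $q_n\to Q$ in $L^1$ and a.e., and then
\[
\limsup_nW_\psi(\delta_n)=\Psi(Q)-\liminf_n\Psi(q_n)\le0.
\]
Proposition \ref{strong duality} also gives $\Lip(\psi'\circ q_n)\le4W_\psi(\delta_n)/\delta_n$. If $\ell<\infty$, then $\psi'\circ Q$ is $4\ell$-Lipschitz on a set of full measure, and by left-continuity on $(0,1)$. Hence $\Lip(\psi'\circ Q)\le4\ell$. The choice $h=Q$ in \eqref{W} gives the reverse inequality whenever $\Lip(\psi'\circ Q)<\infty$.
\EndProof

\begin{rems}\label{remarks main}\normalfont
\begin{itemize}
\item The function $\psi(x)=\sqrt{1+x^2}$ is admissible in every model. So parts (a) and (c) show that an auto-calibrated $m$ with $G(m)=G(M)$ equals $M$, a.s. Together with $\Delta(m)\ge0$, this is Theorem 4.5 of \cite{W}.
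\item If $F$ is continuous and $0<\delta<\delta_0$, the worst predictor has a continuous distribution, so the bound is also exact within the class considered in \cite{W}. Indeed, in this case $\lambda>0$, and Steps 2 and 3 together with \eqref{parts} give $\theta'=\lambda$ a.e.~on $\{\Gamma_q>0\}$. On an interval where $q$ is constant we would have $\Gamma_q=0$, thus $Q=q$, and $F$ would have an atom.
\item Auto-calibration can be dropped at the price of the miscalibration term of Murphy's decomposition, see \cite{DW}. For any $I$-valued predictor, conditioning on $m$ and Lemma \ref{recalibration} give
\[
R_\psi(m)=R_\psi(m^{\rm auto})+\E[D_\psi(m^{\rm auto},m)]\le W_\psi(\Delta(m))+\E[D_\psi(m^{\rm auto},m)].
\]
Likewise, $R_\psi(m^{\rm iso})\le W_\psi(\Delta(m))$.
\item Asking for the best function that converts one regret into another follows Bartlett et al.~\cite{BJM}. For the square loss, $q_\lambda$ is the Wasserstein projection of a uniform law onto the laws dominated by $M$ in convex order. In that case Step 2 is an instance of the contraction property of such projections; see Gozlan--Juillet \cite{GJ}.
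\end{itemize}
\end{rems}

\begin{example}[an unbounded regression function]\normalfont
Let $M$ be standard exponential and $\psi(x)=x^2$. For $\varepsilon\in(0,1]$ put $q=Q$ on $(0,1-\varepsilon]$, and $q(1-\varepsilon+\varepsilon v)=2v-\log\varepsilon$ for $v\in(0,1)$. On the latter piece, $Q-q=-\log(1-v)-2v$. This has integral zero and changes sign once, from negative to positive, so $q\in\cC$. We compute
\[
\Delta(q)=\frac{\varepsilon^2}3,\qquad \Psi(Q)-\Psi(q)=\frac{2\varepsilon}3,\qquad\int_0^1(Q-q)^2\,du=\frac\varepsilon3,\qquad\Lip(2q)=\frac4\varepsilon.
\]
Proposition \ref{weak duality} and the choice $h=q$ bound $W_\psi(\varepsilon^2/3)$ from below and from above by $2\varepsilon/3$. So the worst mean squared error is exactly $2\sqrt{\delta/3}$ for $\delta\le1/3$.
\EndExample
\end{example}

The Gini index may prefer the worse of two auto-calibrated models. The next corollary limits the damage, without requiring either model to be close to the truth.

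\begin{cor}\label{oracle}
Assume that $M$ takes values in $[a,b]$ and has a density $f$ with $0<l\le f\le L$ on this interval. Every auto-calibrated $m$ satisfies
\[
2l\,\E[(M-m)^2]\ \le\ \Delta(m)\ \le\ 4L\,\E[(M-m)^2].
\]
Hence, for auto-calibrated predictors with $G(m_1)\ge G(m_2)$,
\[
\E[(M-m_1)^2]\le 2\,\frac Ll\ \E[(M-m_2)^2].
\]
The factor $2$ in the last inequality cannot be lowered.
\end{cor}

\Proof
Let $\psi(x)=x^2$. The first inequality is Theorem \ref{main}(a) with $h=Q$, since $\Lip(2Q)\le2/l$. Let $q$ be the quantile function of $m$. The function $g(u)=Q(u)+q(u)-u/L$ is bounded and non-decreasing, and thus
\[
\E[(M-m)^2]-\frac{\Delta(m)}{4L}=\int_0^1g\,(Q-q)\,du=\int_0^1\Gamma_q\,dg\ge0.
\]
For the last claim let $M$ be uniform on $(0,1)$, so that $l=L=1$. Averaging $M$ over $k$ bins of equal length gives a predictor $m_2$ with Gini regret $1/(3k^2)$ and mean squared error $1/(12k^2)$. Lemma \ref{quantile} provides $m_1$ with quantile function $\frac12+(1-k^{-2})(u-\frac12)$. It has the same Gini regret, and its mean squared error is $(2-k^{-2})/(12k^2)$. Let $k\to\infty$.
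\EndProof

If only the range of $M$ is known, there is a bound that does not depend on $F$.

\begin{prop}\label{bounded}
Assume $0\le a\le M\le b<\infty$, where $(a,b)\subset I$ and $\psi'$ is square integrable on $(a,b)$. Let $c$ be the average of $\psi'$ over $(a,b)$. Every auto-calibrated $m$ satisfies
\[
R_\psi(m)\le\kappa\,\sqrt{\Delta(m)},\qquad\text{where}\quad\kappa^2=\frac12\int_a^b(\psi'(t)-c)^2\,dt.
\]
No smaller constant is valid for all such models.
\end{prop}

\Proof
For absolutely continuous $\phi$ we have $\E[\phi(M)]-\E[\phi(m)]=\int_a^b\phi'\,(F_m-F)\,dt$. The identity function gives $\int_a^b(F_m-F)\,dt=0$. A convex function with $\phi'=F$ gives $\int_a^bF\,(F_m-F)\,dt\ge0$. Since $\E|M-\widetilde M|=2\int_a^bF(1-F)\,dt$, and likewise for $m$, we obtain
\[
\Delta(m)=2\int_a^b(F_m-F)^2\,dt+4\int_a^bF\,(F_m-F)\,dt\ \ge\ 2\int_a^b(F_m-F)^2\,dt.
\]
The bound follows from the Cauchy--Schwarz inequality, because $R_\psi(m)=\int_a^b(\psi'-c)(F_m-F)\,dt$.

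For optimality, suppose first that $[a,b]\subset I$. Fix $\gamma\in(0,1)$, and let $m$ be $[a,b]$-valued with
\begin{equation}\label{extremal}
F_m(t)=\gamma+\eta\,(\psi'(t)-c)\qquad\text{for }t\in[a,b),
\end{equation}
where $\eta>0$ is so small that these values lie in $[0,1]$. Let $M\in\{a,b\}$ satisfy $\E[M|m]=m$, put $\bX=(m,M)$, and take any response with conditional mean $M$. Then $F=\gamma$ on $[a,b)$, and both inequalities above are equalities. In general, use this construction on compact intervals that increase to $(a,b)$.
\EndProof

For the square loss we have $\kappa^2=(b-a)^3/6$, and \eqref{extremal} is linear. This is related to the classical inequality between the Gini mean difference and the standard deviation, for which uniform laws are extremal; see Glasser \cite{Glasser}.

\section{Auto-calibration and the absolute error}\label{sec L1}
In insurance pricing, $\frac12\E|M-m|$ is the expected amount by which the overcharged policies subsidize the undercharged ones. Proposition \ref{bounded} and Jensen's inequality bound it by a multiple of $\Delta(m)^{1/4}$. This is not the right order. The right order is given by
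\begin{equation}\label{K}
K(\delta)=\inf_{a\le b}\left\{\sqrt{\tfrac23(b-a)\,\delta}+2\,\E[(a-M)_+]+2\,\E[(M-b)_+]\right\}.
\end{equation}
Integrability of $M$ implies $K(\delta)\to0$ as $\delta\downarrow0$. For the upper bound we slice $M$ into binary variables. Slicing a response in this way is familiar from ROC analysis, see Gneiting--Walz \cite{GW}; here we slice the regression function.

\begin{prop}\label{L1 upper}
Every auto-calibrated predictor $m$ satisfies $\E|M-m|\le K(\Delta(m))$.
\end{prop}

\Proof
Put $B_t=\mathds{1}_{\{M>t\}}$ and $P_t=\p[M>t\,|\,m]$, using a regular conditional distribution. Then $M=\int_0^\infty B_t\,dt$, and auto-calibration gives $m=\int_0^\infty P_t\,dt$. Therefore,
\begin{equation}\label{layers}
\E|M-m|\le\int_\R e(t)\,dt,\qquad\text{where}\quad e(t)=\E|B_t-P_t|=2\,\E[P_t(1-P_t)]=2\,\E[(B_t-P_t)^2].
\end{equation}
Regard $B_t$ as a response. It is its own true regression function, and $P_t$ is an auto-calibrated predictor for it, with Gini regret $d(t)=\E|B_t-\widetilde B_t|-\E|P_t-\widetilde P_t|\ge0$. Proposition \ref{bounded} for the square loss on $[0,1]$ gives $e(t)\le\sqrt{2d(t)/3}$; if $B_t$ is deterministic, both sides vanish. Next, we have
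\[
\int_\R|B_t-\widetilde B_t|\,dt=|M-\widetilde M|
\qquad\text{and}\qquad
\int_\R|P_t-\widetilde P_t|\,dt\ge|m-\widetilde m|.
\]
By \eqref{Delta}, this implies $\int_\R d(t)\,dt\le\Delta(m)$. For $a\le b$, the Cauchy--Schwarz inequality now yields
\[
\int_a^be(t)\,dt\le\sqrt{\tfrac23(b-a)\,\Delta(m)}.
\]
For $t<a$ we use $e(t)\le2F(t)$, and for $t>b$ we use $e(t)\le2(1-F(t))$. These bounds integrate to the last two terms in \eqref{K}.
\EndProof

\begin{prop}\label{L1 lower}
Assume \eqref{rich}. For every $\delta>0$ there is an auto-calibrated predictor $m$ with $\Delta(m)\le\delta$ and $\E|M-m|\ge K(\delta)/21$.
\end{prop}

\Proof
{\it Step 1: binning.} On an atomless space we can write $M=Q(U)$ with $U$ uniform on $(0,1)$, see Ryff \cite{Ryff}; by \eqref{rich}, $U$ can be taken $\sigma(\bX)$-measurable. Fix $\varepsilon\in(0,1/2]$, and put
\[
w(u)=\min\{\varepsilon,u,1-u\},\qquad\Lambda(u)=\int_{1/2}^u\frac{dv}{w(v)},\qquad\tau=\log4.
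\]
The map $\Lambda$ is an increasing bijection from $(0,1)$ onto $\R$. For $s\in[0,\tau)$ we cut $(0,1)$ into cells at the points $\Lambda^{-1}(s+k\tau)$, $k\in\mathbb Z$. Let $m_s$ be the conditional mean of $M$, given the cell that contains $U$. This predictor is auto-calibrated.

For $t$ with $F(t)\in(0,1)$, let $\alpha(t)$ and $\beta(t)$ be the distances from $F(t)$ to the left and to the right end of its cell. With integrals taken over these $t$, we claim
\begin{equation}\label{cells}
\Delta(m_s)=2\int\alpha\beta\,dt\qquad\text{and}\qquad\E|M-m_s|\ge\int\frac{\alpha\beta}{\alpha+\beta}\,dt.
\end{equation}
On a pair of distinct cells, $M-\widetilde M$ does not change sign, so such pairs cancel in \eqref{Delta}. What remains is the expectation of $|M-\widetilde M|=\int|B_t-\widetilde B_t|\,dt$ on the event that $U$ and $\widetilde U$ share a cell. Since $B_t=\mathds{1}_{\{U>F(t)\}}$, this gives the identity. Next, let $M'$ be a conditionally independent copy of $M$, given the cell. The same computation gives $\E|M-M'|=2\int\alpha\beta/(\alpha+\beta)\,dt$, and the triangle inequality gives $\E|M-M'|\le2\E|M-m_s|$. This proves \eqref{cells}.

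\smallskip

{\it Step 2: choice of $s$.} Put $u=F(t)$ and $x=(\Lambda(u)-s)\bmod\tau$. The derivative of $\Lambda^{-1}$ is $w\circ\Lambda^{-1}$. Its logarithm is $1$-Lipschitz because $|w'|\le1$. Hence
\[
1-e^{-x}\le\frac{\alpha}{w(u)}\le e^x-1
\qquad\text{and}\qquad
1-e^{-(\tau-x)}\le\frac{\beta}{w(u)}\le e^{\tau-x}-1.
\]
The product of the upper bounds is $5-e^x-4e^{-x}\le1$. By concavity, $1-e^{-z}\ge3z/(4\tau)$ on $[0,\tau]$. As $\alpha\beta/(\alpha+\beta)$ is non-decreasing in both variables,
\[
\frac{\alpha\beta}{\alpha+\beta}\ge\frac34\,w(u)\,\frac x\tau\left(1-\frac x\tau\right).
\]
The average of the right-hand side over $s\in[0,\tau)$ is $w(u)/8$. By \eqref{cells} and Fubini's theorem, there is an $s$ with
\begin{equation}\label{good shift}
\Delta(m_s)\le\delta_\varepsilon:=2\int_\R w(F(t))^2\,dt
\qquad\text{and}\qquad
\E|M-m_s|\ge\frac18\int_\R w(F(t))\,dt.
\end{equation}

\smallskip

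{\it Step 3: choice of $\varepsilon$.} With $a=Q(\varepsilon)$ and $b=Q(1-\varepsilon)$ we have
\[
\int_\R w(F(t))\,dt=S+T,\qquad\text{where}\quad S=\varepsilon(b-a),\quad T=\E[(a-M)_+]+\E[(M-b)_+].
\]
If $\delta>\delta_{1/2}$, we take $\varepsilon=1/2$. Then $a=b$ and $K(\delta)\le2T$. Otherwise we take $\varepsilon$ with $\delta_\varepsilon=\delta$, which is possible because $\delta_\varepsilon$ is continuous in $\varepsilon$ and tends to zero as $\varepsilon\downarrow0$. Then $\delta\le2\varepsilon(S+T)$, and
\[
K(\delta)\le\sqrt{\tfrac43\,S(S+T)}+2T\le\frac{2S+T}{\sqrt3}+2T\le\left(2+\frac1{\sqrt3}\right)(S+T).
\]
In both cases the claim follows from \eqref{good shift}, since $8(2+1/\sqrt3)<21$.
\EndProof

\begin{theo}\label{main L1}
\begin{itemize}
\item[(a)] Under \eqref{rich}, we have for every $\delta>0$
\[
\frac{K(\delta)}{21}\ \le\ \sup\big\{\E|M-m|:\ m\text{ auto-calibrated},\ \Delta(m)\le\delta\big\}\ \le\ K(\delta).
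\]
The upper bound does not need \eqref{rich}.
\item[(b)] If $0\le a\le M\le b<\infty$, every auto-calibrated predictor $m$ satisfies
\[
\E|M-m|\le\sqrt{\tfrac23\,(b-a)\,\Delta(m)}.
\]
For every $\delta\in(0,(b-a)/6]$ there are such a model and such a predictor with $\Delta(m)=\delta$ for which equality holds.
\end{itemize}
\end{theo}

\Proof
The inequalities follow from Propositions \ref{L1 upper} and \ref{L1 lower}. For equality in (b) we use \eqref{extremal} with $\psi(x)=x^2$, $\gamma=1/2$ and $0<\eta\le1/(2(b-a))$. The Gini regret $\Delta(m)=2\eta^2(b-a)^3/3$ then runs through $(0,(b-a)/6]$. Since $M\in\{a,b\}$,
\[
\E|M-m|=\frac2{b-a}\,\E[(M-m)^2]=\frac2{b-a}\sqrt{\frac{(b-a)^3\Delta(m)}6}=\sqrt{\tfrac23(b-a)\,\Delta(m)}.
\]
\EndProof

\begin{rems}\normalfont
\begin{itemize}
\item Part (a) gives the rate in each individual model. It is $\delta^{1/2}$ if $M$ is bounded. If $\p[M>t]$ is of order $t^{-r}$ for large $t$, with $r>1$, balancing $\sqrt{b\delta}$ against $b^{1-r}$ in \eqref{K} gives the rate $\delta^{(r-1)/(2r-1)}$.
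\item By Lemma \ref{recalibration}, an arbitrary predictor satisfies $\E|M-m|\le K(\Delta(m))+\E|m^{\rm auto}-m|$.
\item The constants in Proposition \ref{bounded} and Theorem \ref{main L1}(b) remain optimal for continuous distributions. To see this, add an independent covariate $V$, uniform on $[a,b]$, to the model \eqref{extremal}. Replace $M$ by $(1-\varepsilon)M+\varepsilon V$ and $m$ by $(1-\varepsilon)m+\varepsilon V$, which preserves auto-calibration, and let $\varepsilon\downarrow0$.
\end{itemize}
\end{rems}

\begin{example}[binary responses]\normalfont
Let $Y\in\{0,1\}$, $p=\E[Y]$ and $0<M<1$. Consider any predictor whose AUC is below the optimal one by $\rho$. Its Gini regret is $4p(1-p)\rho$. Let $m$ be either of its two recalibrations, and put $\zeta=\sqrt{\frac23\,p(1-p)\rho}$. On $[0,1]$ we have $\kappa^2=1/6$ for the square loss and $\kappa^2=\pi^2/6$ for the log-loss. Lemma \ref{recalibration}, Proposition \ref{bounded} and Theorem \ref{main L1} give
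\[
\E[(M-m)^2]\le\zeta,\qquad
\E|M-m|\le2\zeta,\qquad
\E\left[M\log\frac Mm+(1-M)\log\frac{1-M}{1-m}\right]\le\pi\zeta.
\]
All three constants are optimal. The bound of Narasimhan--Agarwal \cite{NA} on the first quantity is $\sqrt{12}\,\zeta$.
\EndExample
\end{example}

\section{Conclusions}\label{sec conclusions}
Under auto-calibration, a nearly maximal Gini index forces a regression function to be nearly correct. Theorem \ref{main} gives the exact worst case for Bregman losses. It is linear in the Gini regret near zero precisely when the true quantile function is Lipschitz on the scale of the canonical link. Theorem \ref{main L1} shows that the worst absolute error is governed by the range and the tails of the true regression function instead. For a fixed model, this second result is exact only up to the factor $21$, which we have not optimized. All statements are made at the population level, so the sampling error of an empirical Gini index has to be accounted for separately.

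\end{document}
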